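# A Speed–Stability Trade-off for Methods with Predetermined Coefficients on Weakly Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Condat and Richtárik showed that the complexity of PAGE on an average of $n$ functions that are $L$-smooth and $\tau$-weakly convex improves as $\tau$ decreases, if the stepsize is tuned to $\tau$. We prove that such tuning is unavoidable for methods that sample uniformly and combine gradients with coefficients independent of the problem and of the sampled indices, as PAGE, SVRG and Katyusha do. For large enough $n$ and condition number $\kappa$, such a method either needs $\Omega\big(\sqrt{n\kappa}\,(1+n\tau/L)^{1/4}\log\epsilon^{-1}\big)$ gradient evaluations on *convex* problems, or multiplies the expected error by a power of $\epsilon^{-1}$ on a strongly convex quadratic with $\tau$-weakly convex components. This bound is tight up to a factor $\log n$. Up to the same factor, it also holds for cyclic and reshuffled methods with predetermined coefficients, where the divergence occurs with high probability. Finally, changing one line of PAGE accelerates it, so PAGE is not optimal in the convex Polyak–Łojasiewicz regime.

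## 1 Introduction

Many learning tasks amount to minimizing an average of functions on a finite-dimensional real Hilbert space $\mathcal X$:
$$\min_{x\in\mathcal X}\ f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$
We assume $n\ge24$ throughout, and work in the following setting of Condat and Richtárik [7].

- Every $f_i$ is $L$-smooth, meaning that $\nabla f_i$ is $L$-Lipschitz.
- Every $f_i$ is $\tau$-weakly convex, meaning that $f_i+\frac\tau2\|\cdot\|^2$ is convex, where $\tau\in[0,L]$.
- The infimum $f^\star$ is finite and $f$ is $\mu$-PŁ, meaning that $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for all $x$, where $0<\mu\le L$. We set $\kappa:=L/\mu$.

The set $X^\star$ of minimizers is then nonempty, because the steps of gradient descent decay geometrically. Moreover [11, Appendix A],
$$f(x)-f^\star\ge\tfrac\mu2\operatorname{dist}(x,X^\star)^2.\tag{2}$$

Algorithm 1 with $\beta=0$ is PAGE [13]. The parameter $\beta$ is our addition and is used in Theorem 2.3.

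> **Algorithm 1** (PAGE with partial refresh)
>
> **input:** $x^0$, $g^0$, stepsize $\gamma>0$, probability $p\in(0,1]$, $\beta\in[0,1)$
>
> **for** $t=0,1,\ldots$
> - $x^{t+1}:=x^t-\gamma g^t$
> - with probability $1-p$: draw $i\in[n]$ uniformly and set $g^{t+1}:=g^t+\nabla f_i(x^{t+1})-\nabla f_i(x^t)$
> - otherwise: set $g^{t+1}:=\nabla f(x^{t+1})+\beta g^t$

Define
$$\delta:=\frac Ln\sqrt{1+\frac{n\tau}L}\in\Big[\frac Ln,\frac L4\Big],\qquad \chi:=\frac\delta\mu .$$
By [7, Corollary 2.1], PAGE with $p=1/n$ and $\gamma\propto1/(n\delta)$ reaches relative accuracy $\epsilon$ after $\mathcal O\big(n(1+\chi)\log(n/\epsilon)\big)$ gradient evaluations. The leading factor decreases from $n+\sqrt n\,\kappa$ at $\tau=L$ to $n+\kappa$ at $\tau=0$.

This gain comes from a stepsize that depends on $\tau$. A user who only has an upper bound on $\tau$ must take the small stepsize, even if the problem turns out to be convex. Could momentum, minibatches, restarts or a stepsize schedule produce one method that is as fast as the tuned method on convex problems and still stable on weakly convex ones?

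We give a negative answer for two families of methods with predetermined coefficients: those that sample independently and ignore the sampled indices, and those that work in passes over the data. For $\chi\ge16$, merely avoiding divergence at level $\tau$ forces them to spend $\widetilde\Omega(n\sqrt\chi\log\epsilon^{-1})$ evaluations on convex problems, where the tilde hides a factor $\log n$. For the first family, we show that this is the right order. Along the way, we prove that a suitable $\beta>0$ accelerates PAGE when $f$ is convex.

### 1.1 Existing Results

Known oracle lower bounds describe the worst case over one class of problems. For strongly convex sums of convex functions, the optimal leading factor is $n+\sqrt{n\kappa}$, up to logarithms [1, 19]. For $\tau=L$ and $\kappa\ge\sqrt n$, Peng et al. [16] recently proved that the factor $\sqrt n\,\kappa$ of PAGE is optimal among all randomized algorithms. For a strongly convex average of nonconvex functions, Katyusha X achieves $n+n^{3/4}\sqrt\kappa$ [2, Theorem 1]. The matching lower bounds [9, 21] use components that are $L$-smooth only on average.

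None of these results restricts how fast a method can be on convex problems while remaining stable on nonconvex ones. Our bounds do. They exceed the optimal convex complexity by a factor of up to $n^{1/4}$, and all components in our examples are $L$-smooth.

The closest work is that of Arjevani and Shamir [5], who reduce lower bounds for finite-sum methods with predetermined ("oblivious") coefficients to polynomial approximation, and that of Arjevani [4], who studies such methods when $\mu$ is unknown. We follow their viewpoint. Our additional step is to show that stability controls the polynomial on a complex disc, much more tightly than its degree does. Divergence of Nesterov's method on finite sums was shown in [6], and trade-offs between speed and sensitivity to additive noise are studied in [17].

Finally, [7, Theorem 2.2] states that $n+\kappa$ is optimal when $\tau=0$. This is incorrect for $\kappa\gg n$: the proof invokes the lower bound of [20], whose hard function is not convex. In view of (2), restarted accelerated methods such as [12] already do better. Corollary 2.3 shows that Algorithm 1 does too.

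## 2 New Lower and Upper Bounds

For a nonempty batch $B\subset[n]$, let $f_B:=\frac1{|B|}\sum_{i\in B}f_i$.

**Definition 2.1.** A *linear method* runs for finitely many rounds. In round $t$, it evaluates $\nabla f_{B_t}$ at finitely many points. Each of these points, and the output $\hat x$, equals $x^0$ plus a linear combination of gradients from earlier rounds. The numbers of rounds and points, the batches and the real coefficients may be random, but their joint law does not depend on the problem. The *cost* is $T:=\mathbb E\sum_t|B_t|$.

- The method is *blind* if everything except the contents of the batches is drawn first, and the batches are then drawn independently and uniformly among the sets of the prescribed sizes.
- The method makes *$P$ passes* if its rounds can always be cut into at most $P$ groups of consecutive rounds, with pairwise disjoint batches in each group.

The law may depend on $n,L,\mu,\tau$ and the target accuracy, and memory is unlimited. The cost is at most the expected number of gradient evaluations. Algorithm 1, SVRG [10], Katyusha [1] and Katyusha X [2] are blind, with any predetermined choice of stepsizes, momentum, batch sizes and restarts. Cyclic and reshuffled methods, including those that store a table of gradients, make $\mathcal O(1)$ passes per epoch.

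We measure the relative error
$$\mathcal R:=\frac{f(\hat x)-f^\star}{f(x^0)-f^\star}.$$
A method is called *$\epsilon$-accurate* if $\mathbb E[\mathcal R]\le\epsilon$ on each of the scalar problems
$$f_1(x)=\dots=f_n(x)=\tfrac\lambda2x^2,\qquad x^0=1,\qquad\lambda\in[\mu,L].\tag{3}$$
Any method that solves all convex instances of (1) to expected relative error $\epsilon$ has this property.

Both lower bounds rest on the following consequence of Hadamard's three-circle theorem.

**Lemma 2.1.** Let $\chi\ge16$ and $\epsilon\in(0,1)$. Let $q$ be a polynomial with $q(0)=1$, $|q|^2\le\epsilon$ on $[\mu,L]$, and $|q|^2\le M$ on the disc $\mathbb D:=\{z\in\mathbb C:|z|\le\frac32\delta\}$. Then
$$\log M\ge\frac{\sqrt\chi}4\log\frac1\epsilon .$$

Our first result concerns blind methods. One dimension is enough.

**Theorem 2.1 (blind methods).** Let $\chi\ge16$ and $\epsilon\in(0,\frac14]$. For every $\epsilon$-accurate blind linear method of cost $T$, there are numbers $a_i\in[-\tau,L]$, with mean in $[\delta,2\delta]$, such that on the problem $f_i(x)=\frac{a_i}2x^2$, $x^0=1$,
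$$\mathbb E[\mathcal R]\ge\frac13\exp\Big(\frac{\sqrt\chi}8\log\frac1\epsilon-810\,\frac Tn\Big).$$

The average $f$ in this example is $\mu$-strongly convex. Rearranging the inequality gives the price of stability.

**Corollary 2.1 (complexity).** In Theorem 2.1, suppose also that $\mathbb E[\mathcal R]\le\frac13\epsilon^{-\sqrt\chi/16}$ on all problems of the stated form. Then
$$T=\Omega\big(n\sqrt\chi\,\log\epsilon^{-1}\big)=\Omega\Big(\Big(\sqrt{n\kappa}+n^{3/4}\sqrt\kappa\,\big(\tfrac\tau L\big)^{1/4}\Big)\log\epsilon^{-1}\Big).$$

The additional hypothesis does not ask for any progress. An error bound independent of $\epsilon$, however large, satisfies it once $\epsilon$ is small.

For example, take $\kappa=n$ large and let $\epsilon\to0$. PAGE tuned for $\tau=0$ solves convex problems at cost $\mathcal O(n\log\epsilon^{-1})$. A blind linear method whose expected relative error stays uniformly bounded for $\tau=L$ needs $\Omega(n^{5/4}\log\epsilon^{-1})$ on convex problems. Thus no single blind linear method has the guarantees of [7] for all $\tau$.

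The stepsize in [7] begins to shrink at $\tau\asymp L/n$. Every blind linear method with the optimal convex rate loses stability at this scale at the latest.

**Corollary 2.2 (instability threshold).** There is an absolute constant $C$ with the following property. Let $\kappa\ge n$, $c\ge1$ and $\epsilon\in(0,\frac14]$, and let an $\epsilon$-accurate blind linear method have cost $T\le c\sqrt{n\kappa}\log\epsilon^{-1}$. If $Cc^4L/n\le\tau\le L$, then $\mathbb E[\mathcal R]\ge1/(3\epsilon)$ on one of the problems of Theorem 2.1.

*Proof.* Take $C=6500^4$. Then $\sqrt\chi\ge6500\,c\sqrt{\kappa/n}$, so the exponent in Theorem 2.1 is at least $\log\epsilon^{-1}$. ∎

We have not optimized the constants, and these separations concern large $n$.

Our second result allows any order of the components within a pass, and coefficients that depend on this order. The example now consists of noncommuting matrices, and the divergence occurs with high probability.

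**Theorem 2.2 (methods working in passes).** Let $\chi\ge16$ and $P\ge1$. There are symmetric matrices $A_i$ and a point $x^0$, depending only on $n,L,\tau,P$, with
$$-\tau I\preceq A_i\preceq LI,\qquad\tfrac\delta3I\preceq\tfrac1n\textstyle\sum_iA_i\preceq3\delta I,$$
such that the following holds on the problem $f_i(x)=\frac12\langle x,A_ix\rangle$. For every $\epsilon\in(0,1)$ and every $\epsilon$-accurate linear method making $P$ passes, with probability at least $1-\sqrt\epsilon$,
$$\mathcal R\ge\frac13\exp\Big(\frac{\sqrt\chi}8\log\frac1\epsilon-(110+2\log n)P\Big).$$

Keeping the error bounded as $\epsilon\to0$ therefore requires $\Omega(\sqrt\chi\log\epsilon^{-1}/\log n)$ passes, although the Hessian of $f$ has condition number at most $9$.

We turn to upper bounds. PAGE discards its estimator at each refresh. Keeping most of it creates momentum, with no additional stored vector.

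**Theorem 2.3 (partial refresh).** Let $\nu\in(0,1]$ satisfy
$$16\kappa\nu^2\le n,\qquad24\,\tau\nu\,(1+\kappa\nu^2)\le n\mu.\tag{4}$$
Run Algorithm 1 with $p=\frac1n$, $\gamma=\frac{\nu^2}{n\mu}$, $\beta=1-\nu$ and $g^0=0$. Under the assumptions of Section 1, for every $t\ge0$,
$$\mathbb E[f(x^t)-f^\star]\le n\rho^t\big(f(x^0)-f^\star\big)$$
with $\rho=1-\frac{\nu^2}{8n}$. If $f$ is also convex, this holds with $\rho=1-\frac\nu{8n}$.

An iteration uses at most three gradients on average, and (4) holds for
$$\nu^{-1}=\max\Big\{1,\ 4\sqrt{\kappa/n},\ \tfrac{48\tau}{n\mu},\ \big(\tfrac{48\kappa\tau}{n\mu}\big)^{1/3}\Big\}.$$

**Corollary 2.3 (complexity).** With this choice, Algorithm 1 converges linearly under the assumptions of Section 1. If $f$ is convex, it reaches $\mathbb E[\mathcal R]\le\epsilon$ after an expected number of gradient evaluations of
$$\mathcal O\Big(\Big(n+\sqrt{n\kappa}+(n\kappa)^{2/3}\big(\tfrac\tau L\big)^{1/3}+\tfrac\tau\mu\Big)\log\frac n\epsilon\Big).$$
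For $\tau=0$, this is $\mathcal O\big((n+\sqrt{n\kappa})\log(n/\epsilon)\big)$.

To match Corollary 2.1, we use Algorithm 1 inside the accelerated proximal point scheme of Monteiro and Svaiter [15]. Reductions of this kind are standard [2, 14]. We include the proof because all inner iteration counts must be fixed in advance.

**Theorem 2.4 (tightness).** Let $\chi\ge1$ and $\epsilon\in(0,\frac14]$. There is a blind linear method that uses $\mathcal O(n\sqrt\chi\,\log n\,\log\epsilon^{-1})$ gradient evaluations in expectation and achieves $\mathbb E[\mathcal R]\le\epsilon$ whenever the assumptions of Section 1 hold and $f$ is convex.

This method satisfies the hypotheses of Corollary 2.1, which is therefore tight up to a factor $\log n$.

*Scope of the lower bounds.* They do not cover coefficients computed from observed gradients or function values. They also give no useful bound for SAG or SAGA with independent sampling, whose coefficients depend on past indices.

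Blindness cannot simply be dropped from Theorem 2.1. The step $x\mapsto x-\gamma\nabla f_i(x+\gamma\nabla f_i(x))$, with $\gamma=1/(3L)$ and $i$ uniform, uses the same index in two successive rounds. On $f_i=\frac{a_i}2x^2$, it multiplies $x^2$ by $(1-s-s^2)^2\le1-2s$, where $s=\gamma a_i\in[-\frac13,\frac13]$. It thus solves both (3) and the problems of Theorem 2.1 at cost $\mathcal O(\kappa\log\epsilon^{-1})$, for every $\tau$.

## 3 Conclusion

For $\chi\ge16$, the best complexity on convex problems of a blind linear method that is stable on strongly convex sums of $\tau$-weakly convex functions is
$$\sqrt{n\kappa}\,\Big(1+\frac{n\tau}L\Big)^{1/4}\log\epsilon^{-1},$$
up to constants and a factor $\log n$, as $\epsilon\to0$. The dependence of the stepsize on $\tau$ in [7] therefore reflects a limitation of this whole family. Linear methods working in passes obey the same lower bound, up to a factor $\log n$.

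One gap remains. Theorem 2.4 gives no guarantee when $f$ itself is nonconvex. For methods that must also converge in that case, our lower bounds still apply, but Corollary 2.3 does not match them for large $\tau$. At $\kappa=n$ and $\tau=L$, the optimal leading factor for such blind linear methods lies between $n^{5/4}$ and $n^{4/3}$, while the guarantee for PAGE is $n^{3/2}$.

## A Proofs

### A.1 Proof of Lemma 2.1

Let $\varphi(w):=\mu-\frac\delta4(w-2+w^{-1})$ for $w\in\mathbb C\setminus\{0\}$. This function maps the unit circle onto $[\mu,\mu+\delta]\subset[\mu,L]$. On the circle $|w|=\mathrm e$,
$$|\varphi(w)|\le\tfrac\delta{16}+\tfrac\delta4(\mathrm e+2+\mathrm e^{-1})\le\tfrac32\delta .$$
Moreover, $\varphi(\mathrm e^s)=\mu-\delta\sinh^2(s/2)$ vanishes at $s=2\operatorname{arsinh}(\chi^{-1/2})\le2/\sqrt\chi\le\frac12$. The three-circle theorem, applied to $q\circ\varphi$, gives $1=|q(0)|^2\le\epsilon^{1-s}M^s$. The claim follows from $(1-s)/s\ge\sqrt\chi/4$. ∎

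### A.2 Proof of Theorem 2.1

**First**, we construct the problems. Let $k:=\big\lfloor\frac{L+n\tau}{L+\tau}\big\rfloor$. Then $1\le k<n$ and $k\ge\frac{L+n\tau}{4L}=\frac{n^2\delta^2}{4L^2}$. For $a\in[\delta,2\delta]$, set
$$a_i:=L\quad(i\le k),\qquad a_i:=\frac{na-kL}{n-k}\quad(i>k).$$
These numbers have mean $a$ and are at most $L$. They are at least $-\tau$, because $k(L+\tau)\le L+n\tau\le n(a+\tau)$. Since $a\le L/2$, their variance satisfies
$$\sigma^2=\frac k{n-k}(L-a)^2\ge\frac{n\delta^2}{16}.$$
Let $G$ be the supremum of $\mathbb E[\mathcal R]$ over these problems. We may assume that $G$ and $T$ are finite. Note that $\mathcal R=\hat x^2$, both here and in (3).

**Second**, we compute the second moment of the output. Let $\omega$ denote everything drawn before the batches. It determines the number $N$ of rounds, the sizes $b_t=|B_t|$, and $C_\omega:=\sum_tb_t$. Let $\alpha_t$ be the mean of the $a_i$ over $B_t$.

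Round $t$ multiplies by $\alpha_t$ points that depend only on $\alpha_1,\dots,\alpha_{t-1}$. By induction, $\hat x=R_\omega(\alpha_1,\dots,\alpha_N)$, where the polynomial $R_\omega$ does not depend on the problem, has degree at most one in each variable, and satisfies $R_\omega(0)=1$. Expand it around $(a,\dots,a)$:
$$R_\omega(\alpha)=\sum_{S\subset[N]}c_S\prod_{t\in S}(\alpha_t-a).$$
Given $\omega$, the $\alpha_t$ are independent, with mean $a$ and variance $v_t=\frac{\sigma^2}{b_t}\frac{n-b_t}{n-1}$. Hence
$$m_\omega(a):=\mathbb E[\hat x^2\mid\omega]=\sum_{S\subset[N]}c_S^2\prod_{t\in S}v_t .$$

**Third**, we pass to complex arguments. Let $\mathcal S:=\{t:b_t\le n/2\}$, so that $v_t\ge n\delta^2/(32b_t)$ for $t\in\mathcal S$. Let $r_\omega(u,z)$ be the value of $R_\omega$ when $\alpha_t=z$ for $t\in\mathcal S$ and $\alpha_t=u$ otherwise. Then
$$r_\omega(a,z)=\sum_{S\subset\mathcal S}c_S(z-a)^{|S|}.$$
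For $z\in\mathbb D$ we have $|z-a|\le\frac72\delta$, and the Cauchy–Schwarz inequality gives
$$|r_\omega(a,z)|^2\le m_\omega(a)\prod_{t\in\mathcal S}\Big(1+\frac{|z-a|^2}{v_t}\Big)\le m_\omega(a)\exp\Big(\frac{392\,C_\omega}n\Big).\tag{5}$$

The event $\mathcal E:=\{C_\omega\le2T\}$ has probability at least $\frac12$. On it, $r_\omega$ has total degree at most $2T$, and degree at most $4T/n$ in $u$. By interpolation, its coefficients are fixed linear combinations of finitely many of the values in (5), so they are integrable on $\mathcal E$. Thus $\bar r:=\mathbb E[r_\omega\mid\mathcal E]$ is a polynomial. By Jensen's inequality,
$$|\bar r(a,z)|^2\le2G\exp(784\,T/n)\qquad\text{for }a\in[\delta,2\delta],\ z\in\mathbb D.\tag{6}$$

**Finally**, we move the first argument into $\mathbb D$. We use Bernstein's inequality: a polynomial $Q$ of degree at most $d$ satisfies
$$|Q(\xi)|\le(2|\xi|+1)^d\max_{[-1,1]}|Q|\qquad\text{for all }\xi\in\mathbb C.$$
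It follows from the maximum principle for $w^{-d}Q\big(\frac{w+w^{-1}}2\big)$ on $|w|\ge1$.

The variable $\xi=(2u-3\delta)/\delta$ maps $[\delta,2\delta]$ onto $[-1,1]$, and $|\xi|\le6$ for $u\in\mathbb D$. By (6), the polynomial $q(z):=\bar r(z,z)$ satisfies, on $\mathbb D$,
$$|q(z)|^2\le2G\exp(784\,T/n)\,13^{8T/n}\le2G\exp(810\,T/n).$$
Also $q(0)=1$. Since $r_\omega(\lambda,\lambda)$ is the output on (3), we have $q(\lambda)^2\le2\epsilon\le\sqrt\epsilon$ on $[\mu,L]$. Lemma 2.1 yields
$$\log(2G)+810\,\frac Tn\ge\frac{\sqrt\chi}8\log\frac1\epsilon .$$
It remains to choose $a$ for which $\mathbb E[\mathcal R]\ge\frac23G$. ∎

### A.3 Proof of Theorem 2.2

**First**, we construct the problem. It is a truncated free product [18] of $n$ copies of a tridiagonal matrix. Let
$$d_0:=\delta,\qquad c_0:=\frac{\sqrt n\,\delta}4,\qquad d_k:=\frac L2,\qquad c_k:=\frac L8\qquad(k\ge1).$$
Let $\mathcal X$ have an orthonormal basis $(e_w)$ indexed by the words of length at most $nP$ over the alphabet $[n]$, and let $x^0:=e_\emptyset$. For a given $i$, every word can be written uniquely as $w=i^kv$, where $k\ge0$ and $v$ does not begin with $i$. Define
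$$A_ie_{i^kv}:=c_{k-1}e_{i^{k-1}v}+d_ke_{i^kv}+c_ke_{i^{k+1}v},\tag{7}$$
omitting the first term if $k=0$ and the last if $|w|=nP$.

Each $A_i$ is block diagonal, with one symmetric tridiagonal block for each $v$. The quadratic form of a block is $\delta\xi_0^2+2c_0\xi_0\xi_1$ plus a term between $\frac L4\sum_{k\ge1}\xi_k^2$ and $\frac{3L}4\sum_{k\ge1}\xi_k^2$, with missing coordinates set to zero. Furthermore,
$$2c_0|\xi_0\xi_1|\le\frac{4c_0^2}L\xi_0^2+\frac L4\xi_1^2,\qquad\frac{4c_0^2}L=\frac14\Big(\frac Ln+\tau\Big).$$
Since $L/n\le\delta\le L/4$, it follows that $-\tau I\preceq A_i\preceq LI$.

Write $\frac1n\sum_iA_i=D+\frac1n(K+K^\top)$, where $D$ is diagonal and $K$ collects the terms of (7) that lengthen a word. The entry of $D$ is $\delta$ at the empty word, and $\frac1n\big((n-1)\delta+\frac L2\big)\in[\delta,\frac32\delta]$ elsewhere. The columns of $K$ have disjoint supports, so
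$$\|K\|^2\le nc_0^2+\frac{L^2}{64}\le\frac5{64}n^2\delta^2,\qquad\frac2n\|K\|\le\frac23\delta .$$
The spectrum of the average therefore lies in $[\delta/3,3\delta]$. As $f(x^0)=\delta/2$ and $f^\star=0$, we obtain $\|\hat x\|^2\le3\mathcal R$.

**Second**, we relate this problem to (3). Fix $z\in\mathbb D$. Define $\pi_0:=1$ and
$$z\pi_k=c_{k-1}\pi_{k-1}+d_k\pi_k+c_k\pi_{k+1}\qquad(k\ge0),$$
omitting the first term on the right if $k=0$. Then $|\pi_1|=|z-\delta|/c_0\le10/\sqrt n$. For $k\ge1$, we have $|z-d_k|\le\frac78L$ and $c_{k-1}\le\frac38L$, so $|\pi_{k+1}|\le7|\pi_k|+3|\pi_{k-1}|$. Hence $|\pi_k|\le10^k$ for all $k$.

Define a linear map $\Lambda:\mathcal X\to\mathbb C$ by $\Lambda(e_w):=\pi_{k_1}\cdots\pi_{k_m}$, where $k_1,\dots,k_m$ are the lengths of the maximal runs of equal letters in $w$. Then $\Lambda(x^0)=1$ and $\Lambda(e_{i^kv})=\pi_k\Lambda(e_v)$. By (7),
$$\Lambda(A_ie_w)=z\,\Lambda(e_w)\qquad\text{whenever }|w|<nP.\tag{8}$$

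Fix a realization of the method. Splitting every batch into singletons, we may assume that there are $N\le nP$ rounds, with indices $i_1,\dots,i_N$ that are distinct within each group. Let $r$ be the polynomial such that $r(\lambda)$ is the output on (3). It has degree at most $nP$, and $r(0)=1$.

Let $\mathcal W_t$ be the set of words that are subsequences of $i_t\cdots i_1$. By (7) and induction, the query points of round $t$ are supported on $\mathcal W_{t-1}$, and its gradients on $\mathcal W_t$. In particular, (8) applies to every query point. Applying $\Lambda$ to the whole run thus gives the run on (3) with $\lambda$ replaced by $z$. Therefore $\Lambda(\hat x)=r(z)$, and
$$|r(z)|^2\le\|\hat x\|^2\sum_{w\in\mathcal W_N}|\Lambda(e_w)|^2.\tag{9}$$

**Third**, we bound this sum. For each $w\in\mathcal W_N$, choose a set $S$ of rounds that spells $w$. Call an element of $S$ *extreme* if it is the first or last element of $S$ in its group, and *interior* otherwise. Both neighbors in $S$ of an interior element belong to its group, so they carry other indices. An interior element therefore forms a run of length one, and
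$$|\Lambda(e_w)|^2\le100^{\#\text{extreme}}\,(100/n)^{\#\text{interior}}.$$
The sum of the right-hand side over all $S\subset[N]$ factors over the groups. A group has at most $n$ rounds, so it has at most $1+n+\binom n2\le n^2$ possible sets of extreme elements. Its factor is at most $100^2n^2(1+100/n)^n\le\mathrm e^{110}n^2$. By (9),
$$\max_{z\in\mathbb D}|r(z)|^2\le3\mathcal R\,(\mathrm e^{110}n^2)^P.\tag{10}$$

**Finally**, let $M:=\epsilon^{-\sqrt\chi/8}$, and let $\mathcal E$ be the event that the right-hand side of (10) is less than $M$. Suppose that $\mathbb P(\mathcal E)>\sqrt\epsilon$. The coefficients of $r$ are bounded on $\mathcal E$, so $q:=\mathbb E[r\mid\mathcal E]$ is a polynomial. It satisfies $q(0)=1$, $|q|^2\le M$ on $\mathbb D$, and $|q|^2\le\epsilon/\mathbb P(\mathcal E)<\sqrt\epsilon$ on $[\mu,L]$. Lemma 2.1 gives $\log M>\frac{\sqrt\chi}8\log\epsilon^{-1}$, a contradiction. Hence $\mathbb P(\mathcal E)\le\sqrt\epsilon$. ∎

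### A.4 Proof of Theorem 2.3

We adapt the Lyapunov function of [7], including its use of $\|g^t\|^2$ to absorb the variance, and add a distance term in the convex case. The method is related to inertial dynamics with Hessian damping [3] and to acceleration with random update times [8].

The parameters satisfy
$$p\le\tfrac1{24},\qquad\gamma L\le\tfrac1{16},\qquad\gamma\mu=p\nu^2,\qquad6\gamma\tau\big(1+\gamma L/p\big)\le\nu/4.\tag{11}$$
Fix an iteration. We drop its index, mark the next iterate by $+$, and condition on the past. Set
$$u:=\nabla f(x),\qquad v:=g-u,\qquad w:=\nabla f(x^+)-u,\qquad h:=-\gamma\langle w,g\rangle,$$
$$H:=h+\tau\gamma^2\|g\|^2,\qquad V:=\frac1n\sum_i\|\nabla f_i(x^+)-\nabla f_i(x)\|^2\ge\|w\|^2 .$$
Weak convexity gives $H\ge0$. By [7, Lemma 2.1], an $L$-smooth, $\tau$-weakly convex function $\phi$ satisfies
$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le(L-\tau)\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle+L\tau\|x-y\|^2.$$
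Averaging over the components yields
$$V\le(L-\tau)h+L\tau\gamma^2\|g\|^2\le LH+L\tau\gamma^2\|g\|^2.\tag{12}$$

**First**, weak convexity of $f$ gives
$$f(x^+)-f(x)\le-\gamma\langle u+w,g\rangle+\tfrac\tau2\gamma^2\|g\|^2\le-\gamma\langle u,g\rangle+H.\tag{13}$$

**Second**, a refresh sets $v^+=\beta g$. Otherwise, $v^+-v$ has mean zero and second moment at most $V$. Since $1-\beta^2\ge\nu$,
$$\mathbb E\|v^+\|^2-\|v\|^2\le V+p\big(2\langle u,g\rangle-\|u\|^2-\nu\|g\|^2\big).\tag{14}$$

**Third**, without a refresh, the mean of $\|g^+\|^2$ is $\|g\|^2-2h/\gamma+V$. With a refresh,
$$\|g^+\|^2=\|\beta g+u+w\|^2\le\|g\|^2+2\beta\langle u,g\rangle-2\beta h/\gamma+2\|u\|^2+2V.$$
The total coefficient of $-h/\gamma$ is $2(1-p\nu)\in[1,2]$. Hence
$$\mathbb E\|g^+\|^2-\|g\|^2\le-\frac H\gamma+2\tau\gamma\|g\|^2+2V+2p\beta\langle u,g\rangle+2p\|u\|^2.\tag{15}$$

**Fourth**, let $z:=x-\frac\gamma{p\nu}v$ and $Z:=\mu\operatorname{dist}(z,X^\star)^2$. We have $\mathbb E[v^+-v]=p(u-\nu g)$, and so $\mathbb E[z^+-z]=-\frac\gamma\nu u$. The variance of $v^+$ is at most $\mathbb E\|v^+-v\|^2\le V+p\|u-\nu g\|^2$. Using $\mu=p\nu^2/\gamma$, we get
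$$\mu\,\mathbb E\|z^+-z\|^2\le p\gamma\|u\|^2+\frac\gamma pV+\gamma\|u-\nu g\|^2 .$$
Suppose that $f$ is convex, and let $x^\star$ be the minimizer closest to $z$. Then
$$2\mu\,\mathbb E\langle z^+-z,z-x^\star\rangle=-2p\nu\langle u,x-x^\star\rangle+2\gamma\langle u,v\rangle\le-2p\nu(f(x)-f^\star)+2\gamma\langle u,g-u\rangle .$$
We add these two bounds, use $Z^+\le\mu\|z^+-x^\star\|^2$, and drop the term $-(1-p)\gamma\|u\|^2$:
$$\mathbb E[Z^+]-Z\le-2p\nu(f(x)-f^\star)+2\beta\gamma\langle u,g\rangle+\gamma\nu^2\|g\|^2+\frac\gamma pV.\tag{16}$$

We now combine the estimates. Let $\eta:=0$ for the general claim and $\eta:=\frac14$ for the convex one. Set $b:=3p+2\gamma L\le\frac14$ and $c:=2+2\beta(b+\eta)\in[2,3]$, and define
$$\Phi:=c\,(f(x)-f^\star)+\frac\gamma p\|v\|^2+\frac{b\gamma}p\|g\|^2+\eta Z .$$
In the corresponding weighted sum of (13)–(16), the terms in $\langle u,g\rangle$ cancel. The coefficient of $\|u\|^2$ is $-\gamma(1-2b)\le-\gamma/2$, and that of $V$ is at most $2\gamma/p$. After applying (12), the coefficient of $H$ is at most $3-b/p+2\gamma L/p=0$. By (11), the coefficient of $\|g\|^2$ is at most
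$$\gamma\big(-\nu+\eta\nu^2+6\gamma\tau(1+\gamma L/p)\big)\le-\gamma\nu/2 .$$
Therefore, with $W:=\frac\gamma2(\|u\|^2+\nu\|g\|^2)$,
$$\mathbb E[\Phi^+]\le\Phi-W-2\eta p\nu\,(f(x)-f^\star).\tag{17}$$

To compare the decrease with $\Phi$, note that $\frac\gamma p\|v\|^2\le\frac{4W}{p\nu}$ and $\frac{b\gamma}p\|g\|^2\le\frac W{2p\nu}$.

If $\eta=0$, the PŁ inequality gives $f(x)-f^\star\le W/(p\nu^2)$. Thus $\Phi\le8W/(p\nu^2)$.

If $\eta=\frac14$, inequality (2) gives $Z\le4(f(x)-f^\star)+\frac{2\gamma}p\|v\|^2$. Thus
$$\Phi\le4(f(x)-f^\star)+\frac{13W}{2p\nu}\le\frac8{p\nu}\Big(W+\frac{p\nu}2(f(x)-f^\star)\Big).$$

In both cases, (17) implies $\mathbb E[\Phi^+]\le\rho\,\Phi$ with the stated $\rho$. Let $\Delta_0:=f(x^0)-f^\star$. Since $g^0=0$, we have $\frac\gamma p\|v^0\|^2\le2n\gamma L\Delta_0\le n\Delta_0/8$, so $\Phi^0\le(4+3n/16)\Delta_0\le n\Delta_0$. As $\Phi\ge f(x)-f^\star$, iterating proves the theorem. ∎

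### A.5 Proof of Theorem 2.4

**First**, we define the inner solver. Given $y$, let $F:=f+\frac\delta2\|\cdot-y\|^2$, with minimizer $y^\star$. This function is $\delta$-strongly convex, and its components are $2L$-smooth and $\tau$-weakly convex. Since $\tau\le L\le n\delta$ and $L\tau\le n\delta^2$, condition (4) holds for $F$ with $\nu=\frac1{25}$.

Let $x$ be the result of $m:=\lceil200\,n\log(16n^3)\rceil$ iterations of Algorithm 1 on $F$, started at $y$. Theorem 2.3 and smoothness give
$$\mathbb E\|\nabla F(x)\|^2\le4L\,\mathbb E[F(x)-F(y^\star)]\le\frac{L^2}{4n^2}\|y-y^\star\|^2\le\frac{\delta^2}4\|y-y^\star\|^2 .$$
By strong convexity, $\delta\|y-y^\star\|\le\delta\|x-y\|+\|\nabla F(x)\|$. Squaring and substituting yields $\mathbb E\|\nabla F(x)\|^2\le\delta^2\,\mathbb E\|x-y\|^2$. Since $\nabla F(x)=\nabla f(x)+\delta(x-y)$, this means
$$\mathbb E\Big[\langle\nabla f(x),x-y\rangle+\frac1{2\delta}\|\nabla f(x)\|^2\Big]\le0.\tag{18}$$

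**Second**, we define the outer iteration. Let $s_k:=\frac{k+1}{2\delta}$ and $S_k:=\frac{k(k+1)}{4\delta}$, so that $S_{k+1}=S_k+s_k\ge\delta s_k^2$. Start from $x_0=z_0=x^0$. At step $k$, set $y_k:=(S_kx_k+s_kz_k)/S_{k+1}$, obtain $x_{k+1}$ from the inner solver with $y=y_k$, and set
$$u_k:=\nabla f(x_{k+1}),\qquad z_{k+1}:=z_k-s_ku_k .$$
Let $x^\star$ be the minimizer closest to $x^0$, and let $U_k:=S_k(f(x_k)-f^\star)+\frac12\|z_k-x^\star\|^2$. By convexity,
$$\begin{aligned}U_{k+1}-U_k&\le\big\langle u_k,\,S_k(x_{k+1}-x_k)+s_k(x_{k+1}-z_k)\big\rangle+\frac{s_k^2}2\|u_k\|^2\\&\le S_{k+1}\Big(\langle u_k,x_{k+1}-y_k\rangle+\frac1{2\delta}\|u_k\|^2\Big).\end{aligned}$$
Hence $\mathbb E[U_k]\le U_0$ by (18). With (2), this gives
$$\mathbb E[f(x_k)-f^\star]\le\frac{4\chi}{k^2}\big(f(x^0)-f^\star\big).$$

The expected gap is therefore halved after $\lceil\sqrt{8\chi}\rceil$ outer steps, each using $\mathcal O(n\log n)$ gradients in expectation. Running $\lceil\log_2\epsilon^{-1}\rceil$ such phases gives the stated complexity. Every point formed is $x^0$ plus a linear combination of earlier gradients, with coefficients determined by the parameters and the refresh coins. The method is thus linear and blind. ∎
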